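# THE LEAST BLOCK SIZE OF TRANSFORM PRECONDITIONERS FOR TOEPLITZ-PLUS-HANKEL SYSTEMS WITH SEVERAL ECHOES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transform preconditioners are studied for $N\times N$ Toeplitz-plus-Hankel matrices with absolutely summable generating sequences, when the Hankel part consists of $k$ pulses (echoes) with delays proportional to $N$. Ku and Kuo treated one centered echo, using $2\times2$ blocks in the Fourier basis. We determine the least block size for every pattern of delays, allowing the transforms to depend on $N$ and the delays but not on the sequences. It is the supremum $\beta$ of the sizes of the generic orbits of $k$ reflections of an interval. If $\beta$ is finite and the matrices have bounded inverses, an FFT-based preconditioner of block size $\beta$ leaves $O(1)$ outliers at each fixed positive radius. With any fixed smaller block size, every pair of invertible transforms leaves $\Omega(N)$ outliers for some well-conditioned positive definite matrix of the family. For three distinct delays, $\beta$ is infinite exactly when the delay differences are incommensurable and a triangle inequality holds. For three Fibonacci delays, every unitary transform with block size $b\le N/8$ leaves $\Omega(N/b)$ outliers at radius $c/b^2$ for some matrix of the family. Up to a factor $O(\log^2 2b)$, no well-conditioned Toeplitz-plus-Hankel family is worse.

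## 1. Introduction

Toeplitz-plus-Hankel systems occur in discrete inverse scattering. Ku and Kuo [9] considered $A=T+H$, where $T_{i,j}=t_{i-j}$, $H_{i,j}=h_{N+1-i-j}$ and both sequences are absolutely summable. Their preconditioner is $K_T+JK_H$, where $K_T$ and $K_H$ are circulant and $J$ is the reversal matrix. The Fourier transform reduces it to blocks of order at most two. For rational generating functions, and under an invertibility condition, it leaves a bounded number of outliers.

In their model the Hankel part is a single pulse centered on the main antidiagonal. The response of a medium with several reflectors contains several pulses, whose delays, counted in samples, grow as the sampling is refined. We therefore consider $k$ echoes with delays $m_l=N\mu_l+O(1)$, $0<\mu_l<2$, so that [9] is the case $k=1$, $\mu_1=1$. We ask how far its conclusion extends.

We admit all preconditioners $XDY$ in which $D$ is block diagonal with blocks of order at most $b$. The invertible transforms $X,Y$ need not be fast or well conditioned, and they may depend on $N$ and the delays. Like the Fourier transform, they must serve all generating sequences. Some such requirement is unavoidable, since any one symmetric matrix is diagonal in its own eigenbasis. Outliers are counted by the singular values of $P^{-1}A-I$. For well-conditioned positive definite $A$ and Hermitian $P$, this amounts to counting eigenvalues.

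The closest negative results known to us concern $b=1$. Serra Capizzano and Tyrtyshnikov [11], [12] showed that unitary algebras of this kind cannot give a bounded number of outliers for multilevel Toeplitz matrices, although a count of $o(N)$ remains possible there. Fasino et al. [4] proved that algebras with orthogonal Cauchy-like transforms fail to approximate Toeplitz matrices. On the positive side, Tudisco, Di Fiore and Tyrtyshnikov [14] studied approximation by the classical algebras up to low rank, including Hankel structure. Our lower bounds concern one-level matrices and allow noncommutative algebras. For fixed block size they allow arbitrary transforms and give a positive fraction of outliers.

The answer is governed by the reflections $x\mapsto\mu_l-x$, restricted to $[0,1]$. Let $\beta$ be the supremum of the sizes of their generic orbits. If $\beta<\infty$, the construction of [9] extends with block size $\beta$ (Theorem 1). For every fixed $b<\beta$, no choice of transforms gives even $o(N)$ outliers at all positive radii (Theorem 2). Two echoes always have finite $\beta$. Three echoes with $\mu_1<\mu_2<\mu_3$ and $\mu_2\le1$ have $\beta=\infty$ exactly when the two differences are incommensurable and $\mu_3\le\mu_1+\mu_2$ (Theorem 3).

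Under this triangle inequality we also let $b$ grow with $N$. The number of outliers is then bounded below by an error of rational approximation of the delays (Theorem 4). This bound is proved for arbitrary transforms at radius zero, and for unitary transforms up to radius $c/b^2$. Theorem 5 gives corresponding upper bounds. For Fibonacci delays, a unitary transform needs a block of order $\Omega(N)$ to achieve a bounded number of outliers with an exponentially small radius. These results concern clustering at unity. They are not lower bounds on iteration counts or on the cost of other solvers.

Several ingredients are classical. The reduction of one reflection to a $2\times2$ block system appears in [10]. Cutting an interval along the orbits of its endpoints is standard for systems of isometries [6] and differential-difference equations [13]. Krupnik [8] used polynomial identities to determine the order of matrix symbols. The proof of Theorem 3 is a form of the Fine–Wilf argument [5], and the link between three reflections and irrational rotations is known in the combinatorics of palindromes [7]. Theorem 5(b) applies the known compressibility of transformed Toeplitz-like matrices [2], [3].

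The preconditioner is constructed in §2, and its cost is examined in §3. The upper and lower bounds are proved in §4. Three examples are worked out in §5.

## 2. Construction of the preconditioner

Consider the $N\times N$ matrix

$$A=T+H_1+\cdots+H_k,\qquad T_{i,j}=t_{i-j},\qquad [H_l]_{i,j}=h^{(l)}_{m_l+1-i-j}, \tag{2.1}$$

where the sequences are real and absolutely summable. The integer delays follow a *pattern* $\mu\in(0,2)^k$, in the sense that

$$|m_l-N\mu_l|\le\Delta,\qquad 1\le l\le k, \tag{2.2}$$

for an integer $\Delta\ge0$. We write $J_m$ for the $N\times N$ matrix with ones where $i+j=m+1$ and zeros elsewhere. Unmarked norms are $2$-norms.

A *class of block size $b$* is a set $\mathcal P=\{XDY\}$. Here $X,Y$ are fixed invertible matrices, and $D$ ranges over the complex block diagonal matrices with a fixed partition into blocks of order at most $b$. The class is *unitary* if $X$ and $Y$ are unitary.

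Let $r_\epsilon(P,A)$ be the number of singular values of $P^{-1}A-I$ that exceed $\epsilon$. We call it the number of outliers at radius $\epsilon$. Its minimum over invertible $P\in\mathcal P$ is denoted by $r_\epsilon(\mathcal P,A)$.

If $P$ is Hermitian and $A$ is positive definite with condition number $\kappa$, then conjugation by $A^{1/2}$ makes $P^{-1}A-I$ Hermitian. Its ordered singular values and eigenvalue moduli therefore agree within a factor $\sqrt\kappa$. In this case our bounds also count outlying eigenvalues, with the radius changed by that factor.

Call $x,y\in[0,1]$ *neighbors* if $x+y=\mu_l$ for some $l$. The connected components of this graph are the *orbits*. Let $\Gamma$ be the additive group generated by $1,\mu_1,\dots,\mu_k$, and call $x$ *generic* if $2x\notin\Gamma$. Each point in the orbit of a generic $x$ has a unique representation

$$y=\operatorname{sg}(y)\,x+\xi,\qquad \operatorname{sg}(y)=\pm1,\quad \xi\in\Gamma .$$

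Such an orbit avoids $0$ and $1$, and neighbors in it have opposite signs. We define

$$\beta=\beta(\mu)=\sup\{\text{size of the orbit of }x:\ x\text{ generic}\}.$$

If all differences $\mu_l-\mu_1$ are multiples of some $g>0$, then points of equal sign differ by multiples of $g$. In that case

$$\beta\le2\lceil1/g\rceil. \tag{2.3}$$

**LEMMA 1.** *Let $\beta<\infty$. The orbits of $0$ and $1$ cut $[0,1]$ into at most $k\beta+1$ open intervals, called cells. For each cell $\Omega$ and each $l$, the interval $\mu_l-\Omega$ is either a cell or disjoint from $[0,1]$.*

*Proof.* A finite subset of $(0,1)$ that is connected in the graph has at most $\beta$ points. To see this, take a spanning tree, move its root slightly to a generic point, and move the other vertices by the same amount with alternating signs.

The points $0$ and $1$ have altogether at most $k$ neighbors in $(0,1)$. Thus there are at most $k\beta$ interior cut points.

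The interval $\mu_l-\Omega$ contains no cut point, including $0$ and $1$, because otherwise $\Omega$ would contain one. If it meets $[0,1]$, it therefore lies in a cell $\Omega'$. The same argument gives $\mu_l-\Omega'\subseteq\Omega$, so equality holds. □

Assume that $\beta<\infty$. To a cell $\Omega=(z,z+\omega)$ assign the $w=\lfloor N\omega\rfloor$ indices $\lfloor Nz\rfloor+1,\dots,\lfloor Nz\rfloor+w$. These index sets are disjoint, and at most one index per cell is left over.

For a sequence $g$, let $T_w(g)=(g_{i-j})_{i,j=1}^w$. Let $K_w(g)$ be the circulant of [9], whose $(i,j)$ entry is the sum of the $g_n$ with $|n|<w$ and $n\equiv i-j\pmod w$.

The $(\Omega,\Omega)$ block of $T$ is $T_w(t)$. If $\Omega'=\mu_l-\Omega=(z',z'+\omega)$ is a cell, then the $(\Omega,\Omega')$ block of $H_l$ is $JT_w(g)$, where $J$ is the reversal of order $w$ and

$$g_n=h^{(l)}_{n+e},\qquad e=m_l-\lfloor Nz\rfloor-\lfloor Nz'\rfloor-w,\qquad |e|\le\Delta+3. \tag{2.4}$$

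In each of $T,H_1,\dots,H_k$, replace $T_w$ by $K_w$ in these blocks and set all other entries to zero. Let $K$ be the sum of the resulting matrices. It is symmetric when $T$ is. For $k=1$, $\mu_1=1$ and $m_1=N$, it is the preconditioner of Ku and Kuo.

## 3. Block structure and cost per iteration

Join the cells $\Omega$ and $\mu_l-\Omega$, allowing loops. Then $K$ is a direct sum over the components of this graph, together with zeros on the leftover indices. Consider a component with $d$ cells, which all have the same length.

If the component is bipartite, reverse the indices within each cell on one side. All blocks become circulant, and a Fourier transform on each cell gives diagonal blocks of order $d$. A generic orbit that meets one of these cells meets all of them, so $d\le\beta$.

If the component is not bipartite, an odd closed walk reflects a cell onto itself and fixes no generic point. A generic orbit through the component then meets every cell at least twice, so $2d\le\beta$. Circulants and $J$ preserve the span of the Fourier vectors with frequencies $\pm j$. We thus obtain blocks of order at most $2d$.

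Hence $K=QDQ^*$, where $D$ has blocks of order at most $\beta$. The unitary matrix $Q$ consists of permutations and Fourier transforms, and depends only on $N$ and $\mu$. The following modification ensures invertibility.

**LEMMA 2.** *Let $\sigma_{\min}(A)\ge\gamma>0$ and $K=QDQ^*$, with $Q$ unitary and $D$ block diagonal. Suppose that $A-K=R+E$, where $\operatorname{rank}R\le\rho$ and $\|E\|\le\delta$. Form $P$ from $K$ by raising to $\gamma$ every singular value of a block of $D$ that is below $\gamma$. Then*

$$\|P^{-1}\|\le1/\gamma,\qquad r_{2\delta/\gamma}(P,A)\le2\rho .$$

*If $A$ is positive definite and $K$ is Hermitian, raising the eigenvalues instead gives a positive definite $P$ with the same bounds.*

*Proof.* On $\ker R$ we have $\|Kv\|\ge(\gamma-\delta)\|v\|$. In the positive definite case we have $v^*Kv\ge(\gamma-\delta)\|v\|^2$ there. Thus at most $\rho$ values are raised by more than $\delta$. It follows that $A-P$ is a matrix of rank at most $2\rho$ plus one of norm at most $2\delta$. Multiply by $P^{-1}$. □

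We take this $P$ as the preconditioner. Once its blocks are factored, an iteration costs $O(N\log N+\beta N)$ operations.

## 4. Analysis of the preconditioners

### 4.1. The number of outliers with block size $\beta$

Put

$$\tau_s=\sum_{|n|>s}\Big(|t_n|+\sum_{l=1}^k|h^{(l)}_n|\Big).$$

**THEOREM 1.** *Let $A$ satisfy (2.1) and (2.2), with $\beta<\infty$ and $\sigma_{\min}(A)\ge\gamma>0$.*

*(a) For every integer $s\ge0$,*

$$r_\epsilon(P,A)\le2(k\beta+1)(2s+2\Delta+7),\qquad \epsilon=4\tau_s/\gamma .$$

*(b) If $\mu,\Delta,\gamma$ and the sequences are fixed and the generating functions are rational, then $r_\epsilon(P,A)=O(1)$ with $\epsilon=O(\theta^N)$ for some $\theta<1$.*

*Proof.* (a) Truncating the sequences to $|n|\le s$ changes each of $A$ and $K$ by at most $\tau_s$ in norm. Consider the truncated matrices, and put $s'=s+\Delta+3$. Take the $i$th row of a cell $\Omega=(z,z+\omega)$, where $s'<i\le w-s'$.

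In this row, the nonzero entries of $T$ lie in the $(\Omega,\Omega)$ block. If $\mu_l-\Omega$ is a cell, those of $H_l$ lie in the corresponding block, by (2.4). No entry of the circulants wraps around in this row.

If $\mu_l-\Omega$ is not a cell, then $\mu_l\le z$ or $\mu_l\ge1+z+\omega$. A nonzero entry of $H_l$ in column $j$ would require, respectively,

$$j<2+\Delta+s-i<0\qquad\text{or}\qquad j\ge N+1+w-i-\Delta-s>N .$$

So this row of $H_l$ vanishes.

The truncated $A$ and $K$ therefore differ in at most $(k\beta+1)(2s'+1)$ rows. Apply Lemma 2 with $\delta=2\tau_s$.

(b) We apply the argument of [9, §4.2] to each block. A summable rational sequence decays exponentially, and each of its two tails satisfies a linear recurrence. Hence a Toeplitz or Hankel block has bounded rank if its subscripts are all bounded below, or all bounded above, by a fixed constant.

This covers the blocks that were set to zero. Indeed, $x-y$ has constant sign on $\Omega\times\Omega'$ when $\Omega'\ne\Omega$, and $\mu_l-x-y$ has constant sign there when $\Omega'\ne\mu_l-\Omega$. The leftover indices also contribute bounded rank. For the retained blocks,

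$$K_w(g)-T_w(g)=(g_{i-j+w})+(g_{i-j-w})+E,\qquad \|E\|\le\sum_{|n|\ge w}|g_n| .$$

The first two terms on the right have bounded rank. Since $w$ grows linearly with $N$, the last term is exponentially small. Lemma 2 completes the proof. □

### 4.2. The least block size

We show that $\beta$ cannot be lowered. The argument has three steps.

Step 1: Deduce from a small outlier count that the matrices $J_m$ are close to one algebra with small blocks (Lemma 3).

Step 2: Construct from a large orbit a polynomial that vanishes on every such algebra (Lemma 4).

Step 3: Show that this polynomial has rank $\Omega(N)$ at all matrices near the $J_m$ (Theorem 2).

For a class $\mathcal P=\{XDY\}$, let $\mathcal A$ be the algebra $\{Y^{-1}DY\}$, and put $\nu(M)=\min_{B\in\mathcal A}\operatorname{rank}(M-B)$. Scalar multiplication does not increase $\nu$, and

$$\nu(M+M')\le\nu(M)+\nu(M'),\qquad \nu(MM')\le\nu(M)+\nu(M'). \tag{4.1}$$

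Our test matrices are $I$ and $I+\frac12J_m$. They are symmetric, with spectrum in $[\frac12,\frac32]$.

**LEMMA 3.** *Let $0\le\epsilon\le\frac12$. If $r_\epsilon(\mathcal P,I)\le r$ and $r_\epsilon(\mathcal P,I+\frac12J_m)\le r$, there is a matrix $\tilde J_m$ with*

$$\|\tilde J_m-J_m\|\le12\epsilon,\qquad \nu(\tilde J_m)\le2r .$$

*Proof.* Put $A=I+\frac12J_m$. Choose $P_0,P_1\in\mathcal P$ with

$$P_0^{-1}=I+E_0+R_0,\qquad P_1^{-1}A=I+E_1+R_1,$$

where $\|E_i\|\le\epsilon$ and $\operatorname{rank}R_i\le r$. The matrix

$$P_0^{-1}P_1=(I+E_0+R_0)A(I+E_1+R_1)^{-1}$$

belongs to $\mathcal A$. It differs by rank at most $2r$ from $\tilde A=(I+E_0)A(I+E_1)^{-1}$. Also $\tilde A-A=(E_0A-AE_1)(I+E_1)^{-1}$ has norm at most $6\epsilon$. Take $\tilde J_m=2(\tilde A-I)$. □

Let $\mathcal O$ be the orbit of a generic point $x$, and write $\iota=\sqrt{-1}$. On the vector space with basis $\{\delta_y:y\in\mathcal O\}$, define

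$$a_l\delta_y=\delta_{y'},\qquad a'_l\delta_y=\iota\operatorname{sg}(y')\,\delta_{y'},\qquad y'=\mu_l-y. \tag{4.2}$$

Both values are taken to be zero if $y'\notin[0,1]$.

We use the Amitsur–Levitzki theorem [1]: the standard polynomial

$$S_{2b}(Z_1,\dots,Z_{2b})=\sum_\pi\operatorname{sign}(\pi)\,Z_{\pi(1)}\cdots Z_{\pi(2b)}$$

vanishes on complex matrices of order at most $b$.

**LEMMA 4.** *If $\mathcal O$ has more than $b$ points, there is a polynomial $F$ in $2k$ noncommuting variables that vanishes on matrices of order at most $b$ and satisfies $F(a,a')\delta_x=\delta_x$.*

*Proof.* For each $y\ne x$ in $\mathcal O$, we first find a polynomial in the operators (4.2) that is diagonal, with entry $1$ at $x$ and $0$ at $y$.

Suppose that $\operatorname{sg}(y)=-1$. Choose $l$ with $\mu_l-x\in[0,1]$. The operator $Z=a'_la_l$ is diagonal, with entry $\iota$ at $x$ and entry $-\iota$ or $0$ at $y$. Take $-Z(Z+\iota)/2$.

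Suppose that $\operatorname{sg}(y)=1$. Some word $V$ in the $a_l$ annihilates $\delta_y$ but not $\delta_x$. Otherwise the words of even length would show that adding $y-x$ maps the points of positive sign into themselves, which is impossible in $[0,1]$. Take $V^*V$, where $V^*$ is the reversed word.

Now choose distinct points $x_0=x,x_1,\dots,x_b$ of $\mathcal O$, and words $V_j$ in the $a_l$ with $V_j\delta_x=\delta_{x_j}$. For $i\ne j$, the vector $V_j^*\delta_{x_i}$ is zero or equals some $\delta_y$ with $y\ne x$. A product $E$ of the diagonal operators just found fixes $\delta_x$ and annihilates these finitely many $\delta_y$.

The operators $E_{ij}=V_iEV_j^*$ then act as matrix units on the span of $\delta_{x_0},\dots,\delta_{x_b}$. Put

$$F=S_{2b}(E_{00},E_{01},E_{11},E_{12},\dots,E_{b-1,b-1},E_{b-1,b})\,V_b .$$

On that span only the displayed order gives a nonzero product, namely $E_{0b}$. Hence $F\delta_x=\delta_x$. □

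**THEOREM 2.** *Let $1\le b<\beta(\mu)\le\infty$. There are $c,\epsilon>0$ and integers $s_0,N_0$, depending only on $\mu,b,\Delta$, with the following property. For every $N\ge N_0$, all delays satisfying (2.2), and every class $\mathcal P$ of block size $b$, at least one matrix $A$ in the list*

$$I,\qquad I+\tfrac12J_{m_l+j}\quad(1\le l\le k,\ |j|\le s_0) \tag{4.3}$$

*has $r_\epsilon(\mathcal P,A)\ge cN$.*

*Proof.* Fix $x$ and $F$ as in Lemma 4. Choose a basis of the free abelian group $\Gamma$. Define an additive map $\phi:\Gamma\to\mathbb Z$ by $\phi(\xi)=\lfloor N\xi\rfloor$ on this basis. Then $\phi(\xi)=N\xi+O(1)$ for each fixed $\xi\in\Gamma$. Put $n_l=\phi(\mu_l)$, and choose $s_0$ so that $|n_l-m_l|+1\le s_0$ for all $N$ and $l$.

On $\ell^2(\mathbb Z)$ let $Se_j=e_{j+1}$ and $\hat J_ne_j=e_{n+1-j}$. For $\xi\in\Gamma$, define

$$U_{x+\xi}\,e_j=e_{\phi(\xi)+j},\qquad U_{-x+\xi}\,e_j=e_{\phi(\xi)+1-j}.$$

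With $y'=\mu_l-y$, additivity of $\phi$ gives

$$\hat J_{n_l}U_y=U_{y'},\qquad \hat J_{n_l+1}U_y=U_{y'}S^{\operatorname{sg}(y')}. \tag{4.4}$$

Consider the finitely many real points $y$ obtained from $x$ by at most $\deg F$ reflections. None of them is $0$ or $1$. Let $2d_0$ be their least distance from $\{0,1\}$.

Suppose that $v$ is supported in the window $|j-Nx|\le d_0N$. For large $N$, the vectors $U_yv$ and $U_yS^{\pm1}v$ are supported inside $\{1,\dots,N\}$ if $y\in(0,1)$, and outside it otherwise.

Suppose also that $\|Sv-\iota v\|\le\eta\|v\|$, so that $\|S^{-1}v+\iota v\|\le\eta\|v\|$. The matrix $J_n$ acts as $\hat J_n$ followed by truncation. By (4.4), the matrices $J_{n_l}$ and $J_{n_l+1}$ therefore act on the vectors $U_yv$ as $a_l$ and $a'_l$ act on the $\delta_y$, with error at most $\eta\|v\|$. They are contractions, so the errors add along each monomial. Writing $F(J)$ for the value of $F$ at these $2k$ matrices, we obtain

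$$\|F(J)v-v\|\le C_1\eta\|v\|,$$

where $C_1$ depends only on $F$.

Fix an integer $\ell$ with $C_1\sqrt{2/\ell}\le\frac14$. Place vectors $\sum_{j=1}^{\ell}\iota^{-j}e_{j_0+j}$ in disjoint ranges $j_0+1,\dots,j_0+\ell+1$ of the window. Applying $S-\iota$ to one of them leaves two entries of modulus one, both in its range. Their span $\mathcal V$ thus satisfies the condition on $v$ with $\eta=\sqrt{2/\ell}$. For large $N$, we have $\dim\mathcal V\ge d_0N/(\ell+1)$.

Choose $\epsilon\le\frac12$ so small that perturbing contractions by $12\epsilon$ changes the value of $F$ by at most $\frac14$. Let $r$ be the largest of the counts $r_\epsilon(\mathcal P,A)$ over (4.3), and take the matrices $\tilde J$ from Lemma 3. Then $F(\tilde J)$ is injective on $\mathcal V$.

On the other hand, $F$ vanishes on $\mathcal A$, and each $\tilde J$ is within rank $2r$ of $\mathcal A$. Hence $\operatorname{rank}F(\tilde J)\le C_2r$, where $C_2$ depends only on $F$. We conclude that $C_2r\ge d_0N/(\ell+1)$. □

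The matrices (4.3) have the form (2.1) with $\tau_{s_0}=0$. When $\beta$ is finite, Theorem 1 gives them $O(1)$ outliers at radius zero. The best count for the family thus falls from order $N$ to $O(1)$ exactly at $b=\beta$.

### 4.3. A triangle inequality for three echoes

By (2.3), $\beta$ is finite for $k\le2$. For three echoes there is an explicit criterion.

**THEOREM 3.** *Let $0<\mu_1<\mu_2<\mu_3<2$. Then $\beta(\mu)=\infty$ if and only if*

$$\frac{\mu_2-\mu_1}{\mu_3-\mu_2}\notin\mathbb Q\qquad\text{and}\qquad \mu_3-\mu_1\le\min(\mu_2,\,2-\mu_2).$$

*Proof.* The substitution $x\mapsto1-x$ replaces each $\mu_l$ by $2-\mu_l$, so we may assume that $\mu_2\le1$. Put $p=\mu_2-\mu_1$ and $q=\mu_3-\mu_2$. By (2.3), we may also assume that $p/q$ is irrational.

Let $\mathcal O_+$ be the set of points of positive sign in a generic orbit $\mathcal O$. Every other point of $\mathcal O$ has a neighbor in $\mathcal O_+$, so $|\mathcal O|\le4|\mathcal O_+|$.

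If $\mu_1-u$ and $\mu_3-u$ lie in $(0,1)$, then so does $\mu_2-u$. Hence $\mathcal O_+$ is connected by *$p$-moves* $\{\mu_1-u,\mu_2-u\}$ and *$q$-moves* $\{\mu_2-u,\mu_3-u\}$, where $u\in(0,1)$. Both ends of a $p$-move lie in $(0,\mu_2)$, and so does the lower end of a $q$-move. A point $y>\mu_2$ can therefore be joined only to $y-q$.

Conversely, any two points $y,y+p$ of $(0,\mu_2)$ are joined through $u=\mu_1-y$. Any two points $y,y+q$ of $(0,\mu_2)$ are joined through $u=\mu_2-y$.

Thus $\beta$ is finite exactly when the graph on $(0,\mu_2)$ that joins points at distance $p$ or $q$ has generic components of bounded size.

On $(0,p+q)$, the same rule gives the graph of the irrational rotation $y\mapsto y+p\pmod{p+q}$. If $p+q\le\mu_2$, there are infinite generic components. If $p+q>\mu_2$, every rotation orbit enters the omitted arc $(\mu_2,p+q)$ within a bounded number of steps, by minimality and compactness. The components are then bounded. □

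### 4.4. Outliers versus block size

We now allow $b$ to grow with $N$. Consider integer delays with

$$0<m_1<m_2<m_3\le m_1+m_2,\qquad m_2\le N. \tag{4.5}$$

The mirror-image case follows from $JJ_mJ=J_{2N-m}$. Put

$$p=m_2-m_1,\qquad q=m_3-m_2,\qquad n=p+q,\qquad \psi(b)=\min_{1\le j\le b}\operatorname{dist}(jp,n\mathbb Z).$$

In this subsection and the next, $C$ and $c$ denote positive absolute constants. The plan is as follows.

Step 1: Express a cyclic rotation as a short polynomial in the $J_{m_l}$.

Step 2: Form combinations of the projections onto $2b$ disjoint arcs, at a total cost in rank that is linear in $b$ (Lemma 5).

Step 3: Show that blocks of order $b$ cannot reproduce the rotation on these arcs (Theorem 4).

Let $I_j$ be the projection onto the first $j$ coordinates. The matrix $U=J_{m_2}J_{m_1}$ sends $e_i$ to $e_{i+p}$ for $i\le m_1$. The matrix $V=J_{m_2}J_{m_3}$ sends $e_i$ to $e_{i-q}$ for $q<i\le\min(m_3,N)$. Each annihilates the remaining basis vectors. Since (4.5) gives $q\le m_1$ and $n\le m_2$, we have

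$$I_q=J_{m_1}^2(I-V^TV),\qquad I_p=J_{m_2}^2-UU^T,$$

and

$$W=UI_q+I_pV$$

rotates the first $n$ coordinates cyclically by $p$ and annihilates the others. We write $W^{-1}$ for $W^T$, and put $G=I_q-(q/n)I_n$. The matrices $W$, $W^{-1}$, $I_n=W^TW$ and $G$ are polynomials in the $J_{m_l}$, with degrees and coefficients bounded by absolute constants.

Let $L=2b$ and $w=\psi(L)$, and assume that $w>0$. Choose $1\le a\le L$ with $ap\equiv\pm w\pmod n$. Let $\Sigma$ be diagonal, with entries $(i-1)/n$ for $i\le n$ and zeros afterwards. Direct evaluation gives $W^{-1}\Sigma W-\Sigma=G$. With $G_j=W^{-j}GW^j$, it follows that

$$\sum_{j=0}^{a-1}G_j=W^{-a}\Sigma W^a-\Sigma=\pm\Big(\frac wnI_n-\Pi_0\Big). \tag{4.6}$$

Here $\Pi_0$ projects onto the last $w$ or the first $w$ of the coordinates $1,\dots,n$, according to the sign.

Put $\Pi_i=W^{-i}\Pi_0W^i$. These are projections onto arcs of length $w$ modulo $n$. The definition of $\psi$ gives

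$$\Pi_i\Pi_j=0,\qquad 0<|i-j|\le L. \tag{4.7}$$

For a class $\mathcal P$ of block size $b$, define

$$R_\epsilon(\mathcal P)=\max\big\{r_\epsilon(\mathcal P,A):\ A=I\ \text{ or }\ A=I+\tfrac12J_{m_l},\ l=1,2,3\big\}.$$

**LEMMA 5.** *Let $0\le\epsilon\le1/L$ and $r=R_\epsilon(\mathcal P)$. Suppose that every sum of consecutive terms of $d_0,\dots,d_{L-1}$ has modulus at most $\lambda$. For $0\le j<L$, put*

$$M=\Big(\sum_{i=0}^{L-1}d_i\Pi_i\Big)W^j .$$

*Then there is a matrix $\tilde M$ with $\nu(\tilde M)\le CLr$ and $\|\tilde M-M\|\le C\lambda L^2\epsilon$.*

*Proof.* By (4.6),

$$\sum_id_i\Pi_i=d'I_n+\sum_{h=0}^{2L-2}d'_hG_h .$$

Here $d'=(w/n)\sum_id_i$, and each $d'_h$ is, up to sign, a sum of consecutive $d_i$ or zero. All these coefficients have modulus at most $\lambda$. Obtain $\tilde M$ by substituting the matrices $\tilde J_{m_l}$ of Lemma 3 into the resulting polynomial for $M$.

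The sum over $h$ has the nested form

$$d'_0G+W^{-1}\big(d'_1G+W^{-1}(d'_2G+\cdots)W\big)W .$$

In this form the whole expression for $M$ contains $O(L)$ occurrences of the $J_{m_l}$. The bound on $\nu(\tilde M)$ follows from (4.1).

For the norm, use the expanded form. It has $O(L)$ terms, each a coefficient times a product of $O(L)$ contractions. The substitution changes each contraction by $O(\epsilon)$. Since $L\epsilon\le1$, it changes each product by $O(L\epsilon)$. □

**THEOREM 4.** *There is an absolute constant $c>0$ such that the following hold for all delays (4.5), all $b\ge1$ and every class $\mathcal P$ of block size $b$.*

*(a) $R_0(\mathcal P)\ge c\,\psi(2b)$.*

*(b) If $\mathcal P$ is unitary, then $R_\epsilon(\mathcal P)\ge c\,\psi(2b)$ for $0\le\epsilon\le c/b^2$.*

*Proof.* We may assume that $w=\psi(2b)>0$.

(a) Put $r=R_0(\mathcal P)$ and $\Pi=\Pi_0+\cdots+\Pi_{b-1}$, a projection of rank $bw$. Lemmas 3 and 5 with $\epsilon=0$ give $B_0,B_1,B_2\in\mathcal A$ such that

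$$\operatorname{rank}(\Pi-B_0)\le Cbr,\qquad \operatorname{rank}(W-B_1)\le Cr,\qquad \operatorname{rank}(W^{-1}-B_2)\le Cr .$$

For $\alpha\in\mathbb C^b$, let $\chi_\alpha(z)=z^b+\alpha_1z^{b-1}+\cdots+\alpha_b$. Let $f_\alpha$ be the Taylor polynomial of order $b-1$ of $1/(1+\alpha_1z+\cdots+\alpha_bz^b)$. Its coefficients are polynomials in $\alpha$.

The matrix $W^{-1}$ maps the range of $\Pi_i$ onto that of $\Pi_{i+1}$. By (4.7), $\Pi W^{-j}\Pi=(\Pi W^{-1}\Pi)^j$ for $1\le j\le b$, and this matrix vanishes for $j=b$. Therefore

$$\Pi f_\alpha(W^{-1})\,\Pi\,W^{-b}\chi_\alpha(W)\,\Pi=\Pi\qquad\text{for every }\alpha. \tag{4.8}$$

Consider the element

$$F(\alpha)=B_0-B_0f_\alpha(B_2)B_0B_2^{\,b}\chi_\alpha(B_1)B_0$$

of $\mathcal A$. Horner's rule shows that $\operatorname{rank}(f(M)-f(B))\le\deg f\cdot\operatorname{rank}(M-B)$ for any polynomial $f$. Comparison with (4.8) thus gives $\operatorname{rank}F(\alpha)\le Cbr$ for every $\alpha$.

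Let $F_i(\alpha)$ be the diagonal blocks of $YF(\alpha)Y^{-1}$. Their entries are polynomials in $\alpha$, so each block has its largest rank outside a proper algebraic subset of $\mathbb C^b$. One value of $\alpha$ therefore maximizes all these ranks at once, and

$$\sum_i\max_\alpha\operatorname{rank}F_i(\alpha)\le Cbr .$$

We may now choose $\alpha$ separately for each block. Take $\chi_\alpha$ to be a multiple of the characteristic polynomial of the $i$th block of $B_1$. By the Cayley–Hamilton theorem, $F_i(\alpha)$ is then the $i$th block of $B_0$. Hence $\operatorname{rank}B_0\le Cbr$. It follows that $bw=\operatorname{rank}\Pi\le Cbr$, which proves (a).

(b) Put $r=R_\epsilon(\mathcal P)$. Since $Y$ is unitary, the blocks of $\mathcal A$ correspond to orthogonal projections $\Theta_i$. They have rank at most $b$, sum to $I$, and commute with $\mathcal A$. Let $\mathcal E(M)=\sum_i\Theta_iM\Theta_i$.

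For $|\zeta|=1$ and $0\le j<L$, consider

$$M=\Big(\sum_{h=0}^{L-1}\zeta^h\Pi_h\Big)W^j .$$

This is a partial isometry of rank $Lw$, so $\|M\|_F^2=Lw$. For unit vectors $u,v$, averaging over $\zeta$ gives

$$\operatorname{avg}_\zeta|u^*Mv|^2=\sum_h|u^*\Pi_hW^jv|^2\le\sum_h\|\Pi_hu\|^2\,\|\Pi_{h+j}v\|^2 .$$

By (4.7), a further average over $j$ is at most $L^{-1}\sum_h\|\Pi_hu\|^2$. Let $u,v$ run through an orthonormal basis of the range of $\Theta_i$, and sum over $i$. We get

$$\operatorname{avg}_{\zeta,j}\|\mathcal E(M)\|_F^2\le\frac bL\sum_h\operatorname{tr}\Pi_h=\frac{Lw}2 .$$

The condition $|1-\zeta|\ge1$ holds on two thirds of the circle. We can therefore fix such a $\zeta$, and some $j$, with $\|\mathcal E(M)\|_F^2\le\frac34Lw$.

For this $\zeta$, Lemma 5 applies with $\lambda=2$. If $c$ is small enough, it gives

$$M=B+R+E,\qquad B\in\mathcal A,\quad \operatorname{rank}R\le\rho=CLr,\quad \|E\|\le\tfrac18 .$$

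Let $\Theta=\sum_i\pm\Theta_i$, with any choice of signs. The matrix $M-\Theta M\Theta$ has norm at most $2$ and rank at most $2Lw$. Since $\Theta B\Theta=B$, at most $2\rho$ of its singular values exceed $\frac14$. Thus

$$\|M-\Theta M\Theta\|_F^2\le8\rho+Lw/8 .$$

The average of the left side over all signs is $2\|M\|_F^2-2\|\mathcal E(M)\|_F^2\ge Lw/2$. Hence $\rho\ge3Lw/64$, and $r\ge cw$. □

### 4.5. Sharpness of the lower bound

The function $\psi$ also appears in an upper bound, obtained by rounding the middle delay. A second upper bound holds for all Toeplitz-plus-Hankel matrices.

For the latter we use a result of Beckermann and Townsend [3, Theorem 2.1 and §3]. Let $\Lambda,\Lambda'$ be diagonal, with spectra in $[g,\varrho g]$ and $[-\varrho g,-g]$, where $g>0$ and $\varrho>1$. If $\operatorname{rank}(\Lambda M-M\Lambda')\le4$, then

$$\sigma_{4j+1}(M)\le4\exp\big(-\pi^2j/\log4\varrho\big)\,\|M\|. \tag{4.9}$$

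**THEOREM 5.** *Let $1\le b\le N$.*

*(a) For delays (4.5), there is an FFT-based unitary class $\mathcal P$ of block size $2\lceil bN/n\rceil$ with the following property. For every $A$ of the form (2.1) with these delays and $\sigma_{\min}(A)\ge\gamma>0$, and every integer $s\ge0$,*

$$r_\epsilon(\mathcal P,A)\le C\,\frac Nn\big(\psi(b)+b(s+1)\big),\qquad \epsilon=4\tau_s/\gamma .$$

*(b) The sine transform defines a unitary class $\mathcal P$ of block size $b$ such that every nonsingular Toeplitz-plus-Hankel matrix $A$, of condition number $\kappa$, satisfies*

$$r_\epsilon(\mathcal P,A)\le C\,\frac Nb\,\log(2b)\,\log\frac{2\kappa}\epsilon,\qquad 0<\epsilon<1 .$$

*Proof.* (a) Choose integers $1\le a\le b$ and $0\le u\le a$ with $|ap-un|=\psi(b)$. The pattern

$$\mu=N^{-1}(m_1,\ m_1+un/a,\ m_3)$$

satisfies (2.2) with $\Delta=\lceil\psi(b)/a\rceil$. Its differences are multiples of $n/(aN)$. By (2.3), $\beta\le2\lceil aN/n\rceil\le4aN/n$. Substitute these values in Theorem 1(a).

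(b) Let $T_0$ have ones on the two diagonals next to the main diagonal and zeros elsewhere. The commutator $T_0A-AT_0$ vanishes outside its first and last rows and columns, so its rank is at most four. The orthogonal sine transform $Q$ diagonalizes $T_0$, with eigenvalues $2\cos j\vartheta$, where $\vartheta=\pi/(N+1)$.

The gaps between consecutive eigenvalues are $g_j=4\sin(\vartheta/2)\sin((j+\frac12)\vartheta)$. Since $\sin((j+\frac12)\vartheta)\ge\vartheta/2$, we have $g_{j\pm i}\le(1+2i)g_j$. Eigenvalues within $m$ places of the $j$th gap thus lie at distances between $g_j/2$ and $m^2g_j$ from its midpoint.

After a shift and, if necessary, a change of sign, (4.9) therefore applies with $\varrho=2m^2$ to any block of $Q^TAQ$ whose rows and columns form adjacent ranges of length at most $m$.

At level $\ell\ge0$, divide the indices into consecutive groups of length $m=2^\ell b$, the last group possibly being shorter. Let $D$ be the block diagonal part of $Q^TAQ$ at level zero. Consider the entries whose two indices are separated at level $\ell$ but not at level $\ell+1$. They form at most $2N/m$ blocks of the kind just described, in disjoint rows and columns.

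Put $\delta=\epsilon/(2\kappa)$, and approximate each of these blocks within $2^{-\ell-1}\delta\|A\|$ by means of (4.9). The total error over all levels is at most $\delta\|A\|$. The total rank is at most

$$C\sum_{\ell\ge0}\frac N{2^\ell b}\,\log(2^{\ell+1}b)\,\log\frac{2^{\ell+3}}\delta=O\Big(\frac Nb\,\log(2b)\,\log\frac1\delta\Big).$$

Apply Lemma 2 to $K=QDQ^T$ with $\gamma=\sigma_{\min}(A)$. □

## 5. Examples

**Example 1.** One centered echo.

For $\mu=(1)$, the generic orbits are $\{x,1-x\}$, so $\beta=2$. By Theorem 2, no pair of transforms with diagonal $D$ clusters the whole family studied in [9], even when the sequences are finitely supported. The block size of the Ku–Kuo preconditioner is optimal.

**Example 2.** Two and three echoes.

For $\mu=(1,1+g)$ with $0<g<1$, a generic orbit consists of the points $x+jg$ in $(0,1)$ and their mirror images. The least block size is therefore exactly $2\lceil1/g\rceil$.

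For $\mu=(\frac14,\frac12,\mu_3)$ with irrational $\mu_3\in(\frac12,2)$, Theorem 3 shows that a bounded block size suffices if and only if $\mu_3>\frac34$.

**Example 3.** Fibonacci delays.

Let $N=F_v\ge8$ be a Fibonacci number, and take

$$(m_1,m_2,m_3)=(F_{v-2},F_{v-1},F_v).$$

Then (4.5) holds, with $q=F_{v-2}$ and $n=F_{v-1}\ge N/2$. Cassini's identity gives $q^2+qn-n^2=\pm1$.

For $1\le j\le n/2$, write $jq=un+e$ with $|e|\le n/2$. Since $p\equiv-q\pmod n$, we have $|e|=\operatorname{dist}(jp,n\mathbb Z)$. The integer $u^2+uj-j^2$ is nonzero, and hence

$$n^2\le n^2|u^2+uj-j^2|=\big|\pm j^2-je(2q+n)+e^2\big|\le\tfrac12n^2+3nj|e| .$$

Thus $|e|\ge n/(6j)$, and $\psi(2b)\ge N/(24b)$ for $b\le N/8$. Theorem 4 now gives

$$R_\epsilon(\mathcal P)\ge\frac{cN}{24\,b},\qquad 1\le b\le N/8. \tag{5.1}$$

This holds for every class when $\epsilon=0$, and for every unitary class when $\epsilon\le c/b^2$. In either case, a bounded number of outliers forces $b=\Omega(N)$.

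Dirichlet's theorem gives $\psi(b)\le n/b$. Applying Theorem 5(a) with $\lfloor b/4\rfloor$ in place of $b$, we see that the order $N/b$ in (5.1) is attained for $4\le b\le\sqrt N$, for all sequences of a fixed finite support.

At radius $c/b^2$, Theorem 5(b) gives $O((N/b)\log^22b)$ outliers for every Toeplitz-plus-Hankel matrix of bounded condition number. Three echoes therefore realize the worst case up to this logarithmic factor.

## 6. Conclusion

We determined how far the preconditioning method of Ku and Kuo extends to Hankel parts with several echoes, for transforms that do not depend on the generating sequences. The least block size is the orbit size $\beta$. When it is finite, Fourier transforms attain it, and no other transforms lower it. For three echoes with incommensurable differences, a triangle inequality decides whether it is finite.

Two quantitative questions remain. One is whether Theorem 4(b) holds without unitarity. The other is whether the logarithmic factors in Theorem 5(b) are needed when the transform is chosen optimally.

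## REFERENCES

[1] S. A. Amitsur and J. Levitzki, *Minimal identities for algebras*, Proc. Amer. Math. Soc., 1 (1950), pp. 449–463.

[2] B. Beckermann, D. Kressner, and H. Wilber, *Compression properties for large Toeplitz-like matrices*, arXiv:2502.09823, 2025.

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248; arXiv:1609.09494.

[4] D. Fasino, D. Furchì, V. Loi, and S. Serra-Capizzano, *Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: a negative result*, arXiv:2610.16723, 2026.

[5] N. J. Fine and H. S. Wilf, *Uniqueness theorems for periodic functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 109–114.

[6] D. Gaboriau, G. Levitt, and F. Paulin, *Pseudogroups of isometries of $\mathbb R$ and Rips' theorem on free actions on $\mathbb R$-trees*, Israel J. Math., 87 (1994), pp. 403–428.

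[7] T. Harju, M. Huova, and L. Q. Zamboni, *On generating binary words palindromically*, J. Combin. Theory Ser. A, 129 (2015), pp. 142–159; arXiv:1309.1886.

[8] N. Ya. Krupnik, *Banach Algebras with Symbol and Singular Integral Operators*, Birkhäuser, Basel, 1987.

[9] T.-K. Ku and C.-C. J. Kuo, *Preconditioned iterative methods for solving Toeplitz-plus-Hankel systems*, USC-SIPI Report 181, University of Southern California, June 1991.

[10] G. A. Merchant and T. W. Parks, *Efficient solution of a Toeplitz-plus-Hankel coefficient matrix system of equations*, IEEE Trans. Acoust. Speech Signal Process., 30 (1982), pp. 40–44.

[11] S. Serra Capizzano, *Matrix algebra preconditioners for multilevel Toeplitz matrices are not superlinear*, Linear Algebra Appl., 343–344 (2002), pp. 303–319.

[12] S. Serra Capizzano and E. Tyrtyshnikov, *Any circulant-like preconditioner for multilevel matrices is not superlinear*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 431–439.

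[13] A. L. Skubachevskii, *Elliptic Functional Differential Equations and Applications*, Birkhäuser, Basel, 1997.

[14] F. Tudisco, C. Di Fiore, and E. E. Tyrtyshnikov, *Optimal rank matrix algebras preconditioners*, Linear Algebra Appl., 438 (2013), pp. 405–427; arXiv:1304.0563.
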